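\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\He}{{\mathsf{H}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Model-Free Learning of Globally Near-Optimal\\ Two-Stage IRS Beamformers and Its Minimax Probing Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-stage beamforming, a passive Intelligent Reflecting Surface (IRS) is configured once, and the transmitter then adapts to each fading realization. Existing model-free methods for this nonconvex problem are only guaranteed to approach a stationary point. We show that its \emph{global} optimum can be learned up to a constant gap. Consider a surface with $S$ continuous-phase elements and a $K$-user downlink operated at capacity. Our polynomial-time algorithm observes only effective channels, $\mathcal{O}(K^2)$ of them per coherence block. After $S^2\log^4(2S)$ such probes, it returns phases whose ergodic weighted sumrate is, in expectation, within $\mathcal{O}(\log 2K)$ bits per stream of the best possible. This holds for every fading law, every SNR, and any number of elements and antennas. We also determine the whole learning curve: after $T$ probes, the minimax gap per stream is $\log(1+S/\sqrt{T})$, up to an additive $\mathcal{O}(\log 2K+\log\log 3S)$. The converse holds under Rician fading, even for methods that know the model and estimate the entire cascaded channel. Lastly, we show that capacity is the appropriate benchmark: under linear precoding, a gap of $\mathcal{O}(\log S)$ is NP-hard to attain, already for two users and two antennas.
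\end{abstract}

\section{Introduction}

A passive IRS cannot sense its own channels, and retuning it in every coherence block is costly. This leads to a two-stage design. A single configuration of the surface is chosen for the long term, and the access point responds to whichever effective channel that configuration produces. With $S$ elements, a good configuration can raise the received power from order $S$ to order $S^2$, a gain of about $\log S$ per stream.

Hashmi, Pougkakiotis and Kalogerias \cite{zosga} proposed to learn the configuration without a channel model, by probing the effective channel a few times within each block. They proved that their algorithm, ZoSGA, approaches a stationary point, and their experiments suggest that it finds near-optimal designs and loses nothing to model-based methods. Stationarity does not explain either observation, since a local maximum can be arbitrarily worse than the optimum (Remark \ref{rem:local}). Two questions therefore remain. Can a few probes per block deliver a design that is provably close to the global optimum? If so, how many probes are needed in total, and how much does the lack of a model cost?

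\textit{\textbf{Prior Art on Guarantees for Long-Term IRS Design:}} Stochastic successive convex approximation \cite{tts}, ZoSGA \cite{zosga}, and its extension to inexact second-stage solvers \cite{izosga} all come with stationarity guarantees. Methods based on channel statistics typically fix a fading model and optimize a surrogate, such as the Jensen upper bound \cite{kota}.

Global guarantees appear in the literature on blind beamforming, for objectives defined by received power. About $S^2\log^3S$ samples suffice on a static single-antenna link \cite{ren}, with an extension to multiuser coverage in \cite{xu}. About $S^3\log S$ samples suffice to approximately maximize the mean power of a Rician link \cite{lai}. The MIMO method of \cite{laimimo} replaces capacity by a sum-power surrogate. These works use weaker feedback than we do and allow discrete phases, but they do not bound the loss in ergodic multi-stream rate. Quadratic dependence on the dimension is also familiar from bandit problems with quadratic rewards on the sphere \cite{lattimore,huang,blanchard}. The closest approximation result is due to Yuan and Parrilo \cite{yuan}, who maximize a geometric mean of \emph{known} quadratic forms on the \emph{sphere} to within a constant factor. That setting corresponds to a single stream without per-element constraints. To our knowledge, no constant-gap guarantee was available for the two-stage capacity problem under general fading, even with a known fading law.

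\textit{\textbf{Contributions:}} We develop a \emph{Zeroth-order Covariance Learning (ZoCL)} algorithm. Let $d$ be the dimension of the effective channel, $r$ the number of streams, $f$ the ergodic utility, and $f^\star$ its global maximum. Using $2d+4$ probes per block and at most $T$ in total, ZoCL returns phases $\hat\theta$ with
\[
f^\star-\E f(\hat\theta)\le r\log\Big(1+\frac{S\log^2(2S)}{\sqrt T}\Big)+Cr\log(2d),
\]
where $C$ is an absolute constant (Theorem \ref{thm:main}). The fading law is arbitrary. The algorithm never evaluates the utility or solves the second-stage problem, so the same random output satisfies this bound for all user weights and power budgets.

For the downlink (Section \ref{sec:case}), we replace $d$ by the number of users $K$ in the constant term. We also prove that every learner suffers a worst-case gap of at least $r\log(1+S/\sqrt T)-r\log(32r^2)$. Hence, up to logarithmic factors, $S^2$ probes are necessary and sufficient for a bounded gap. Below that budget, each quadrupling of training buys one bit per stream, to leading order. The results concern capacity-achieving transmission. We show that they cannot extend to the linearly precoded multiuser sumrate of \cite[Sec.~IV]{zosga} unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

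The proof has two parts. In Section \ref{sec:prelim}, we reduce global optimality to a quadratic inequality for a covariance matrix, and round that matrix to unit-modulus phases at a loss independent of $S$. The inequality is an averaged form of the Kiefer--Wolfowitz condition \cite{kw}. The rounding borrows Gaussian truncation and entrywise preprocessing from proofs of Grothendieck's inequality \cite{pisier}; for $d=1$ it is closely related to Maurey's strengthening of that result \cite{maurey}. In Section \ref{sec:alg}, we learn the covariance at a nearly optimal rate. For this we combine a noisy power iteration \cite{hardt,huang} with a trace potential of the kind used for positive semidefinite programs \cite{alo,jlt}. The contribution is theoretical. The constants of ZoCL are very large, and Remark \ref{rem:simple} gives a slower variant with moderate ones.

\paragraph*{Notation} Logarithms are natural unless a base is shown. We write $\TT$ for the unit circle, $\DD$ for the closed unit disc, $(\cdot)^\dagger$ for the pseudoinverse, and $\|\cdot\|$ for the Euclidean or operator norm. The letter $C$ denotes absolute constants. A \emph{standard} matrix has i.i.d.\ $\CN(0,1)$ entries. If $U$ is standard of size $\rho\times k$ with $k>\rho$, then \cite{tulino}
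\begin{equation}\label{eq:wishart}
\E(UU^\He)^{-1}=I/(k-\rho).
\end{equation}
We also use that $\E(w^\He Qw)^2\le2(\E\, w^\He Qw)^2$ for $w\sim\CN(0,V)$ and $Q\succeq0$.

\section{Problem Formulation and Preliminary Results}\label{sec:prelim}

\subsection{Problem Formulation}

Let $\theta\in\DD^S$ collect the reflection coefficients of one or several surfaces. Let $\omega$ be the hidden state of nature and $H(\theta,\omega)\in\CC^d$ the effective channel. Following \cite{zosga}, we consider
\begin{equation}\label{eq:2sp}\tag{2SP}
\boxed{\;f^\star=\sup_{\theta\in\DD^S}f(\theta),\qquad f(\theta)=\E\,u(H(\theta,\omega)),\qquad u(h)=\max_{W\in\mathcal W}F(W,h),\;}
\end{equation}
where $W$ is the short-term transmission strategy and $F$ is the rate it achieves.

The state is constant within a coherence block. A \emph{probe} applies a configuration $\theta$ and returns $H(\theta,\omega)$ exactly, as in \cite{zosga}. A \emph{learner with budget $T\ge 1$} makes at most $T$ probes, chosen adaptively and distributed over blocks in any way, and then outputs one configuration $\hat\theta$. Its \emph{gap} is $f^\star-\E f(\hat\theta)$. Our algorithms use only configurations in $\TT^S$, whereas the benchmark and the lower bounds allow amplitude control.

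\subsection{Assumptions}

\begin{assumption}\label{as:main}
We impose four conditions.
\begin{itemize}
\item[\textbf{(A1)}] $H(\theta,\omega)=A_\omega(1,\theta_1,\dots,\theta_S)^\top$ for a random matrix $A_\omega\in\CC^{d\times N}$, where $N=S+1$.
\item[\textbf{(A2)}] The function $u$ is continuous and plurisubharmonic. That is, $u(h)\le\E\,u(h+\zeta h')$ for all $h,h'$, where $\zeta$ is uniform on $\TT$.
\item[\textbf{(A3)}] For some $r>0$, we have $u(th)\le u(h)+r\log|t|^2$ for all $h$ and all complex $t$ with $|t|\ge1$.
\item[\textbf{(A4)}] The states of different blocks are i.i.d., and $f^\star<\infty$.
\end{itemize}
\end{assumption}

Condition (A3) gives $u(\zeta h)=u(h)$ for $\zeta\in\TT$. Thus $t\mapsto u(th)$ is radial and subharmonic, hence nondecreasing in $|t|$. It follows that $u\ge u(0)$, so all expectations of $u$ are well defined, and that
\begin{equation}\label{eq:growth}
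u(th)\le u(h)+r\log\max\{1,|t|^2\}\qquad\text{for all }t\in\CC.
\end{equation}

\begin{remark}
Condition (A1) says that the direct and reflected paths superpose. It places no restriction on their joint law. It covers the ideal-IRS networks of \cite[Sec.~V-B]{zosga}, but not inter-element coupling or an unknown varactor response. Conditions (A2) and (A3) hold for capacity utilities, with $r$ the number of streams (Section \ref{sec:case}). No smoothness or weak concavity is required.
\end{remark}

\begin{remark}\label{rem:local}
Local maxima can be arbitrarily poor under Assumption \ref{as:main}. Take $S=d=1$, $u(h)=\log(1+|h|^2)$, and $H=1+\theta\pm\mathrm{i}b(1-\theta)$ with a uniformly random sign. At $\theta=e^{2\mathrm{i}\phi}$ we have $|H|=2|\cos\phi\pm b\sin\phi|$. Since $s\mapsto\log(1+4s^2)$ is increasing and concave near $s=1$, the phase $\phi=0$ is a strict local maximizer. Its value is $\log5$, while $f(-1)=\log(1+4b^2)$.
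\end{remark}

\subsection{Technical Results}

For a Hermitian $N\times N$ matrix $X\succ0$, define
\[
G_\omega(X)=A_\omega^\He(A_\omega XA_\omega^\He)^\dagger A_\omega,\qquad G(X)=\E\,G_\omega(X),\qquad \Lambda(X)=\max_{x\in\DD^N}x^\He G(X)x.
\]
The number $x^\He G_\omega(X)x$ measures the channel $A_\omega x$ against the channels produced by random configurations of covariance $X$. We will show that a small value of $\Lambda(X)$ certifies global near-optimality.

\begin{lemma}\label{lem:G}
The matrix $G_\omega=G_\omega(X)$ has rank at most $d$, and:
\begin{itemize}
\item[(i)] $0\preceq G_\omega\preceq X^{-1}$ and $\tr(XG_\omega)\le d$;
\item[(ii)] if $X'\succeq cX$ with $c>0$, then $G_\omega(X')\preceq G_\omega/c$;
\item[(iii)] $G_\omega(X+\gamma yy^\He)=G_\omega-\gamma G_\omega yy^\He G_\omega/(1+\gamma y^\He G_\omega y)$ for $\gamma\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $G_\omega=X^{-1/2}\Pi X^{-1/2}$, where $\Pi$ is the orthogonal projector onto the range of $X^{1/2}A_\omega^\He$. This gives the rank bound and (i). It also shows that $G_\omega$ depends only on the row space of $A_\omega$, so we may assume full row rank. Then (ii) follows from monotonicity of the inverse, and (iii) from the Sherman--Morrison formula.
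\end{proof}

A Gaussian vector of covariance $X$ is not a feasible configuration. Rescaling it costs $\log\log S$ per stream. Clipping it is delicate, because a small error in each coordinate need not be small in the directions where $X$ has little variance. The next lemma enlarges the covariance so that the clipping error is small in every direction at once.

\begin{lemma}\label{lem:kernel}
Let $R$ be a real correlation matrix and set $Y_{mn}=1-\sqrt{1-R_{mn}}$. Then $Y$ is a correlation matrix and $Y\succeq R/2$. If $g\sim\mathcal N(0,Y)$ and $\varphi:\mathbb R\to\mathbb R$ is odd and Lipschitz, then, with $\varphi$ applied entrywise,
\[
\E\,\varphi(g)\varphi(g)^\top\preceq\E\{\varphi'(g_1)^2\}\,Y.
\]
\end{lemma}
\begin{proof}
The Taylor coefficients of $\psi(s)=1-\sqrt{1-s}=s/2+\cdots$ are nonnegative and sum to one. The Schur product theorem gives the first two claims. Since $\psi'=1/(2(1-\psi))$, for $k\ge2$ we have
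\[
(k\psi-\psi^k)'=\tfrac k2\,(1+\psi+\dots+\psi^{k-2}).
\]
Hence $k\psi-\psi^k$ also has nonnegative coefficients, and the entrywise powers of $Y$ satisfy $Y^{\circ k}\preceq kY$. Let $(c_k)_{k\ge1}$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. Then $\E\,\varphi(g)\varphi(g)^\top=\sum_kc_k^2Y^{\circ k}\preceq(\sum_kkc_k^2)Y$, and $\sum_kkc_k^2=\E\,\varphi'(g_1)^2$.
\end{proof}

Given $X\succ0$ with all $X_{nn}\le2$, the procedure $\textsc{Round}(X)$ takes the following steps.
\begin{enumerate}
\item Let $R$ be $\frac12\Re(X)$ with its diagonal entries raised to one, and form $Y$ as in Lemma \ref{lem:kernel}. Draw $\Gamma\in\CC^{N\times2d}$, whose real and imaginary parts are independent and have i.i.d.\ $\mathcal N(0,Y)$ columns.
\item For $j\ge1$, let $s_j=2\sqrt{\log(3\cdot2^jd)}$. Obtain $\Gamma_j$ by clipping the real and imaginary parts of the entries of $\Gamma$ to $[-s_j,s_j]$. Let $j_0$ be the first index with $\Gamma_{j_0}=\Gamma$. With $\xi_j$ independent and uniform on the unit sphere of $\CC^{2d}$, set
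\[
z=\sum_{j=1}^{j_0}\frac{2^{-j}}{2s_j\sqrt d}\,\Gamma_j\xi_j .
\]
The rows of $\Gamma_j$ have norm at most $2s_j\sqrt d$, so $\|z\|_\infty<1$.
\item With $\zeta_n$ independent and uniform on $\TT$, set $z_n'=(z_n+\zeta_n)/(1+\bar z_n\zeta_n)\in\TT$ for $n=0,\dots,S$. Return $\hat\theta=(z_n'/z_0')_{n=1}^S$.
\end{enumerate}

\begin{theorem}\label{thm:round}
Let Assumption \ref{as:main} hold and let $\hat\theta=\textsc{Round}(X)$. For every $\theta\in\DD^S$, with $x=(1,\theta_1,\dots,\theta_S)^\top$,
\[
\E f(\hat\theta)\ge f(\theta)-r\log\big(1+16\,x^\He G(X)x\big)-r\log\big(1400\,d^2\log(12d)\big).
\]
\end{theorem}
\begin{proof}
Fix $\omega$ and write $A=A_\omega$. We may assume that $A$ has rank $\rho\ge1$. Since $\Re(X)\succeq X/2$, we have $2Y\succeq R\succeq X/4$. Factor $A=A'\tilde A$, where $A'$ is injective and $\tilde A\in\CC^{\rho\times N}$ satisfies $\tilde A(2Y)\tilde A^\He=I$. Then $\tilde A^\He\tilde A=G_\omega(2Y)\preceq4G_\omega(X)$.

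We first express $Ax$ through one of the clipped matrices. The matrix $U=\tilde A\Gamma$ is standard, so $\E\|U^\dagger\|^2\le\rho/(2d-\rho)\le1$ by \eqref{eq:wishart}. Put $E_j=\tilde A(\Gamma-\Gamma_j)$. The clipping residual $\varphi$ satisfies $\E\,\varphi'(g_1)^2=\Prob(|g_1|>s_j)\le(3\cdot2^jd)^{-2}$. Lemma \ref{lem:kernel} therefore gives
\[
\E\|E_j\|_F^2\le2d\rho\,(3\cdot2^jd)^{-2}\le\tfrac29\,4^{-j}.
\]
Let $k\le j_0$ be the first index with $\|E_k\|\|U^\dagger\|\le1/2$. The Markov and Cauchy--Schwarz inequalities give $\Prob(k>j)\le2^{-j}$, so $\E k\le2$. The vector $c=U^\dagger(I-E_kU^\dagger)^{-1}\tilde Ax$ solves $(U-E_k)c=\tilde Ax$, and $\|c\|\le2\|U^\dagger\|\|\tilde Ax\|$. Hence
\begin{equation}\label{eq:c}
A\Gamma_kc=Ax,\qquad \E\|c\|^2\le16\,x^\He G_\omega(X)x.
\end{equation}

Next, condition on $\Gamma$ and write $c=\|c\|e$ with $e$ a unit vector. Decompose
\[
z=t\,\Gamma_ke+z^\perp,\qquad t=\frac{2^{-k}e^\He\xi_k}{2s_k\sqrt d}.
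\]
The vector $z^\perp$ is linear in $(I-ee^\He)\xi_k$ and the remaining $\xi_j$. Multiplying it by an independent uniform phase thus preserves the law of $(t,z^\perp)$. By (A2), $\E\,u(Az)\ge\E\,u(tA\Gamma_ke)$. Since $0<|t|\le1$ almost surely, \eqref{eq:growth} and \eqref{eq:c} give
\[
u(Ax)\le u(tA\Gamma_ke)+r\log(1+\|c\|^2)+r\log|t|^{-2}.
\]
The variable $|e^\He\xi_k|^2$ is $\mathrm{Beta}(1,2d-1)$, so $\E\log|e^\He\xi_k|^{-2}=\sum_{i<2d}1/i\le1+\log(2d)$. Using $\E k\le2$ and Jensen's inequality,
\[
\E\log|t|^{-2}\le\log16+\log(4d)+\log(4\log(12d))+1+\log(2d)\le\log\big(1400\,d^2\log(12d)\big).
\]

Finally, $\zeta_n\mapsto z_n'$ is holomorphic near $\DD$ and sends $0$ to $z_n$. Subharmonicity, applied one coordinate at a time, yields $\E\,u(Az')\ge\E\,u(Az)$. Also $u(Az')=u(H(\hat\theta,\omega))$ by phase invariance. Combine these bounds, average over $\omega$, and apply Jensen's inequality to $\log(1+\|c\|^2)$.
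\end{proof}

\subsection{Zeroth-order Estimation of the Certificate}

Two probes suffice to measure $A_\omega v$ for any nonzero $v\in\CC^N$. Indeed, $v/\|v\|_\infty$ is the midpoint of two points of $\TT^N$, and $A_\omega x=x_0H((x_n/x_0)_{n\ge1},\omega)$ for $x\in\TT^N$. Given $X$ and $v$, draw $Z\in\CC^{N\times(d+1)}$ with i.i.d.\ $\CN(0,X)$ columns. Measure $A_\omega Z$ and $A_\omega v$ within one block, using $2d+4$ probes, and set
\begin{equation}\label{eq:est}
c=(A_\omega Z)^\dagger A_\omega v,\qquad \hat g(v)=X^{-1}Zc.
\end{equation}
This is a Gaussian sketch of a least-norm problem; see \cite{bartan} for similar computations.

\begin{lemma}\label{lem:est}
We have $\hat g(v)=G_\omega v+\eta$, where, conditionally on $(\omega,A_\omega Z)$, $\eta\sim\CN(0,\|c\|^2(X^{-1}-G_\omega))$. Moreover, $\E\{\|c\|^2\mid\omega\}\le v^\He G_\omega v$. Consequently,
\[
\E\,\hat g(v)=G(X)v,\qquad \E\,\hat g(v)\hat g(v)^\He\preceq\big(v^\He G(X)v\big)X^{-1}.
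\]
\end{lemma}
\begin{proof}
Write $Z=X^{1/2}U$ with $U$ standard. Write the projector of Lemma \ref{lem:G} as $\Pi=OO^\He$, where $O$ has $\rho\le d$ orthonormal columns. Given $\omega$, observing $A_\omega Z$ is equivalent to observing the standard matrix $U_1=O^\He U$, which is independent of $(I-\Pi)U$. Moreover, $c=U_1^\dagger O^\He X^{-1/2}v$. Thus $\Pi Uc=\Pi X^{-1/2}v$, and
\[
\hat g(v)=X^{-1/2}Uc=G_\omega v+X^{-1/2}(I-\Pi)Uc .
\]
This proves the first claim, and \eqref{eq:wishart} gives $\E\{\|c\|^2\mid\omega\}=v^\He G_\omega v/(d+1-\rho)$. The last bound follows because $G_\omega vv^\He G_\omega\preceq(v^\He G_\omega v)G_\omega$.
\end{proof}

\begin{remark}\label{rem:simple}
These tools already give a constant gap at polynomial cost. Run online projected gradient ascent \cite{zinkevich} over $\{Q\succeq0:Q_{nn}\le1\}$, starting from $0$, and put $X_t=I+Q_t$. As the gradient, use the Hermitian part of $\hat g(v)v^\He$ with $v$ uniform on $\TT^N$. Its mean is $G(X_t)$ and its mean squared Frobenius norm is at most $dN^2$. After $N^4$ blocks, the expected average regret against any $xx^\He$ with $x\in\DD^N$ is at most $\sqrt d$. Since $\tr(Q_tG(X_t))\le d$, a uniformly chosen iterate has $\E\,x^\He G(X_t)x\le2d$. By Theorem \ref{thm:round}, the gap is at most $r(3\log d+\log\log(12d)+11)$. The next section lowers the exponent $4$ to the optimal value $2$.
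\end{remark}

\section{Algorithm and Convergence Analysis}\label{sec:alg}

\subsection{Zeroth-order Covariance Learning}

The algorithm maintains a covariance $X$ and a diagonal matrix $D$ of element prices. It keeps $G(X)\preceq2\lambda D$ while slowly decreasing $\lambda$. At each stage, a power iteration produces a random vector concentrated on the directions in which this inequality is tightest. The vector is clipped and added to the covariance, and the clipped elements become more expensive. We will show that at least one of these two updates makes progress.

Fix $\delta=2^{-32}$ and set
\[
q=\lceil\log_2N\rceil,\qquad p=2q+1,\qquad \ell=48d/\delta,\qquad \gamma=1/(\ell p^2).
\]
Given a target $L\ge36\ell^2/\delta$, set
\[
\lambda_t=2(1-\gamma)^t,\qquad m_t=\lceil144\,q\ell/(\delta\lambda_t^2)\rceil,\qquad J=\min\{t\ge0:\lambda_t\le L/N\}.
\]

\renewcommand{\thealgorithm}{ZoCL}
\begin{algorithm}[H]
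\caption{Zeroth-order Covariance Learning}
\begin{algorithmic}
\State \textbf{Input:} $L$. Set $X_0=D_0=I$.
\For{$t=0,\dots,J-1$}
\State Draw $\hat w_0\sim\CN(0,\ell\lambda_t^{-1}D_t^{-1})$.
\For{$s=1,\dots,q$}
\State Let $\bar g$ be the average of $\hat g(\hat w_{s-1})$ in \eqref{eq:est}, with $X=X_t$, over $m_t$ fresh blocks.
\State Set $\hat w_s=\lambda_t^{-1}D_t^{-1}\bar g$.
\EndFor
\State With $\hat w=\hat w_q$, set $y_n=\hat w(n)/\max\{1,|\hat w(n)|\}$ for each coordinate $n$.
\State Set $P=\mathrm{Diag}(\mathbf 1\{|\hat w(n)|>1\})$. If $\ell\tr(D_tP)>N$, reset $P=0$.
\State $X_{t+1}=(1-\gamma)X_t+\gamma(I+yy^\He)$.
\State $D_{t+1}=(1-\gamma)D_t+\gamma(I+\ell D_tP)$.
\EndFor
\State \Return $\hat\theta=\textsc{Round}(X_J)$.
\end{algorithmic}
\end{algorithm}

By induction, every iterate satisfies
\begin{equation}\label{eq:inv}
X_t\succeq I,\qquad (X_t)_{nn}\le2,\qquad D_t\succeq I,\qquad \tr D_t\le2N.
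\end{equation}
In particular, $G_\omega(X_t)\preceq I$ and $\tr G(X_t)\le d$.

\subsection{Convergence Analysis}

We track the potential
\[
\Psi_t=\tr B_t^p,\qquad B_t=\lambda_t^{-1}D_t^{-1/2}G(X_t)D_t^{-1/2}.
\]
In the next three lemmas we fix a stage $t<J$, condition on all earlier stages, and drop the index $t$. Write $G=G(X)$, $\|x\|_G^2=x^\He Gx$, and $\|x\|_D^2=\lambda x^\He Dx$. Then $\|x\|_G^2\le\|B\|\|x\|_D^2$.

The noiseless version of $\hat w$ is $w=(\lambda^{-1}D^{-1}G)^q\hat w_0$. It is Gaussian with covariance
\[
V=\ell\lambda^{-1}D^{-1/2}B^{p-1}D^{-1/2}.
\]
If $\Psi\le2$, then $\|B\|\le2$, and H\"older's inequality gives $\tr B^{p-1}\le N^{1/p}\Psi^{1-1/p}\le4$. In that case
\begin{equation}\label{eq:w}
\E\|w\|_G^2=\ell\Psi,\qquad \E\|w\|_D^2=\ell\tr B^{p-1}\le4\ell.
\end{equation}

The batches are too small to make $\hat w$ close to $w$ in Euclidean norm. The following weaker control suffices, and it is the source of the optimal rate.

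\begin{lemma}\label{lem:noise}
If $\Psi\le2$, then $\hat w=w+e'+e''$, where
\[
\E\|\hat w-w\|_G^2\le\delta\ell,\qquad \E\|e'\|_D^2\le\delta\ell,\qquad \Prob(\|e''\|_\infty>1/2)\le\delta.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:noise}.
\end{proof}

We measure the progress of the two updates by
\[
g_X=\frac1\ell\,\E_\omega\Big\{\frac{y^\He G_\omega VG_\omega y}{\ell+y^\He G_\omega y}\Big\},\qquad g_D=\tr(PB^p),
\]
where $\E_\omega$ averages over an independent state with $y$ held fixed.

\begin{lemma}\label{lem:descent}
We always have $g_X,g_D\in[0,\Psi]$ and
\[
\Psi_{t+1}\le(1-\gamma)^{-3p}\Big(\Psi-\frac{\max\{g_X,g_D\}}{4p}\Big).
\]
\end{lemma}
\begin{proof}
Let $\epsilon=\gamma\ell=p^{-2}$. The Lieb--Thirring inequality \cite[Sec.~IX.2]{bhatia} states that $\tr(Q_1Q_2)^p\le\tr(Q_1^pQ_2^p)$ for $Q_1,Q_2\succeq0$. Also, $(1-s)^p\le1-ps/2$ for $0\le s\le1/p$. Hence, whenever $0\preceq Q\preceq I$,
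\begin{equation}\label{eq:LT}
\tr\big(B(I-\epsilon Q)\big)^p\le\Psi-\frac1{2p}\tr(QB^p).
\end{equation}

Put $G'=\E_\omega\{G_\omega yy^\He G_\omega/(\ell+y^\He G_\omega y)\}$, so that $0\preceq G'\preceq G$. We have $X_{t+1}\succeq(1-\gamma)(X+\gamma yy^\He)$, and $\gamma/(1+\gamma s)\ge\epsilon/(\ell+s)$ for $s\ge0$. Lemma \ref{lem:G} and the update of $D$ therefore give
\[
G(X_{t+1})\preceq\frac{G-\epsilon G'}{1-\gamma},\qquad D_{t+1}^{-1}\preceq\frac{D^{-1}(I-\epsilon P/2)}{1-\gamma}.
\]
The quantity $\tr(Q_1Q_2)^p$ is nondecreasing in each positive semidefinite argument, and $\lambda_{t+1}=(1-\gamma)\lambda$. We may thus keep either improvement and discard the other, at the cost of the factor $(1-\gamma)^{-3p}$.

For the improvement in $D$, apply \eqref{eq:LT} with $Q=P/2$. For the improvement in $G$, write $\lambda^{-1}D^{-1/2}G'D^{-1/2}=B^{1/2}QB^{1/2}$ with $0\preceq Q\preceq I$. Then $\tr(QB^p)=\tr(VG')/\ell=g_X$, and \eqref{eq:LT} applies again. These representations also show that $g_X,g_D\in[0,\Psi]$.
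\end{proof}

\begin{lemma}\label{lem:gain}
If $1\le\Psi\le2$, then $\E\max\{g_X,g_D\}\ge2\delta/d$.
\end{lemma}
\begin{proof}
We may assume that $\E g_D\le2\delta$. We first show that clipping then changes little, and afterwards that $\E g_X$ is large.

Let $\bar P=\E P$. H\"older's inequality in an eigenbasis of $B$ gives $\tr(\bar PB^{p-1})\le N^{1/p}(2\delta)^{1-1/p}\le2\sqrt{2\delta}$. Note that $\lambda D_{nn}V_{nn}=\ell(B^{p-1})_{nn}$. Two applications of Cauchy--Schwarz yield
\begin{equation}\label{eq:Pw}
\E\|Pw\|_D^2\le\ell\sum_n(B^{p-1})_{nn}\sqrt{2\bar P_{nn}}\le\ell\sqrt{2\tr(B^{p-1})\tr(\bar PB^{p-1})}\le4(2\delta)^{1/4}\ell.
\end{equation}

Let $\mathcal E$ be the event that $\|e''\|_\infty\le1/2$ and $\|w+e'\|_D^2\le L/(4\ell)$. By \eqref{eq:w} and Lemma \ref{lem:noise}, $\E\|w+e'\|_D^2\le9\ell$. Hence $\Prob(\mathcal E^c)\le\delta+36\ell^2/L\le2\delta$. On $\mathcal E$, every clipped coordinate has $|w(n)+e'(n)|>1/2$. Before the reset test we therefore have $\ell\tr(DP)\le4\ell\lambda^{-1}\|w+e'\|_D^2\le L/\lambda<N$, so no reset occurs. Consequently, on $\mathcal E$,
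\[
|\hat w(n)-y_n|=P_{nn}(|\hat w(n)|-1)\le P_{nn}|w(n)|+|e'(n)|.
\]
Setting $\tilde y=y\mathbf 1_{\mathcal E}$, we obtain
\[
\|\tilde y-w\|_G\le\mathbf 1_{\mathcal E^c}\|w\|_G+\|\hat w-w\|_G+\sqrt2\,\big(\|Pw\|_D+\|e'\|_D\big).
\]
Since $\E\|w\|_G^4\le8\ell^2$, the first term has second moment at most $4\sqrt\delta\,\ell$. Together with \eqref{eq:Pw} and Lemma \ref{lem:noise}, this gives $(\E\|\tilde y-w\|_G^2)^{1/2}\le8\delta^{1/8}\sqrt\ell=\sqrt\ell/2$. By \eqref{eq:w},
\begin{equation}\label{eq:corr}
\E\,\Re(w^\He G\tilde y)\ge\ell(\Psi-\sqrt\Psi/2)\ge\ell/2,\qquad \E\|\tilde y\|_G^2\le4\ell.
\end{equation}

Now take an independent state $\omega$ and define
\[
a=G_\omega^{1/2}w,\quad b=G_\omega^{1/2}\tilde y,\quad \Sigma=G_\omega^{1/2}VG_\omega^{1/2},\quad \chi=a^\He\Sigma^\dagger a,\quad \kappa=\frac{b^\He\Sigma b}{\ell+\|b\|^2}.
\]
Then $\E\kappa\le\ell\,\E g_X$. Given $\omega$, we have $a\sim\CN(0,\Sigma)$, and $\Sigma$ has rank at most $d$. Hence $\E\{\chi\|a\|^2\}\le(d+1)\E\tr\Sigma\le4d\ell$. Multiplying the bounds $|a^\He b|^2\le\chi\,b^\He\Sigma b$ and $|a^\He b|^2\le\|a\|^2\|b\|^2$ gives
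\[
|a^\He b|\le(\chi\|a\|^2)^{1/4}\kappa^{1/4}(\ell+\|b\|^2)^{1/2}.
\]
By H\"older's inequality and \eqref{eq:corr}, $(\ell/2)^4\le4d\ell\cdot\E\kappa\cdot(5\ell)^2$. Thus $\E g_X\ge1/(1600d)\ge2\delta/d$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:main} hold. Algorithm ZoCL makes $2d+4$ probes per block and at most $C_0d^3p^4N^2/L^2$ probes in total, where $C_0$ is an absolute constant. Its final covariance satisfies $\E\Lambda(X_J)\le5L$. In particular, for every $T\ge1$, the choice
\[
L=\max\big\{36\ell^2/\delta,\ (C_0d^3p^4N^2/T)^{1/2}\big\}
\]
uses at most $T$ probes and returns $\hat\theta\in\TT^S$ with
\begin{equation}\label{eq:main}
f^\star-\E f(\hat\theta)\le r\log\Big(1+\frac{S\log^2(2S)}{\sqrt T}\Big)+Cr\log(2d).
\end{equation}
\end{theorem}
\begin{proof}
Let $\E_t$ denote expectation given the stages before $t$. We raise the bound of Lemma \ref{lem:descent} to the power $p$ and use $(1-\gamma)^{-3p^2}\le e^{6/\ell}$. If $\Psi_t<1$, this gives $\Psi_{t+1}^p\le\Psi_t^p+12/\ell$. If $1\le\Psi_t\le2$, Lemma \ref{lem:gain} and the identity $\delta/(8d)=6/\ell$ give
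\[
\E_t\Psi_{t+1}^p\le e^{6/\ell}\Psi_t^p\Big(1-\frac{\E_t\max\{g_X,g_D\}}{8\Psi_t}\Big)\le e^{6/\ell}(1-6/\ell)\Psi_t^p\le\Psi_t^p.
\]
Let $\tau$ be the first index with $\Psi_\tau>2$. We have $\Psi_0\le N2^{-p}\le1$ and $J\le\ell p^3$. Summing the one-step bounds up to $\min\{\tau,J\}$ yields
\[
2^p\,\Prob(\tau\le J)\le\E\Psi_{\min\{\tau,J\}}^p\le1+12J/\ell\le13p^3.
\]
If $\tau>J$, then $G(X_J)\preceq2\lambda_JD_J$, so $\Lambda(X_J)\le2\lambda_J\tr D_J\le4L$ by \eqref{eq:inv}. In any case, $\Lambda(X_J)\le N\le2^{p/2}$. Therefore
\[
\E\Lambda(X_J)\le4L+13p^32^{-p/2}\le4L+500\le5L.
\]

The number of probes is $(2d+4)q\sum_{t<J}m_t$. Since $\sum_{t<J}\lambda_t^{-2}\le\gamma^{-1}N^2/L^2$, this is at most $C_0d^3p^4N^2/L^2$. Finally, Theorem \ref{thm:round} and Jensen's inequality bound the gap by $r\log(1+80L)+r\log(1400d^2\log(12d))$. The stated $L$ is at most $Cd^2(1+S\log^2(2S)/\sqrt T)$, which proves \eqref{eq:main}.
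\end{proof}

\begin{remark}
The gap is $\mathcal O(r\log2d)$ once $T\ge S^2\log^4(2S)$. Each stage requires one factorization of $X_t$, and each block requires $\mathcal O(dN^2+d^3)$ arithmetic operations. The expected running time, including \textsc{Round}, is thus polynomial in $S$ and $d$. Neither $u$ nor $r$ is an input to the algorithm.
\end{remark}

\section{Case Study: Sumrate Maximization}\label{sec:case}

Consider an access point with $M$ antennas serving $K$ single-antenna users, with effective channels $H=[h_1\,\cdots\,h_K]$. We absorb the power budget and the noise variances into $H$, and order the user weights as $\alpha_1\ge\dots\ge\alpha_K\ge\alpha_{K+1}=0$. The weighted sum capacity is achieved by dirty-paper coding \cite{wss}. By uplink--downlink duality \cite{vjg,vt}, it equals
\begin{equation}\label{eq:cap}
u(H)=\max_{\pi\ge0,\ \sum_j\pi_j\le1}\ \sum_{k=1}^K(\alpha_k-\alpha_{k+1})\log\det\Big(I+\sum_{j\le k}\pi_jh_jh_j^\He\Big).
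\end{equation}

\textit{Assumption Compatibility:} By the Cauchy--Binet formula, each determinant in \eqref{eq:cap} is one plus a sum of squared moduli of polynomials in $H$. Its logarithm is therefore plurisubharmonic. Nonnegative sums and the maximum over $\pi$ preserve (A2). The $k$th inner sum has rank at most $\min\{k,M\}$, so (A3) holds with $r=\alpha_1+\dots+\alpha_{\min\{M,K\}}$. The same argument covers the uplink and point-to-point MIMO with water-filling.

Theorem \ref{thm:main} thus applies with $d=MK$. The dependence on $M$ can be removed.

\begin{corollary}\label{cor:bc}
For the utility \eqref{eq:cap}, under (A1) and (A4), there is a polynomial-time learner with budget $T$ that makes at most $4K^2+4$ probes per block and has gap at most
\[
r\log\big(1+S\log^2(2S)/\sqrt T\big)+Cr\log(2K).
\]
\end{corollary}
\begin{proof}
If $M\le2K$, apply Theorem \ref{thm:main}. Otherwise, draw a standard $2K\times M$ matrix $\Xi$ in each block and run ZoCL on the channel $\Xi H$. This channel satisfies (A1) with $d=2K^2$, and $r$ is unchanged. The value \eqref{eq:cap} is a nondecreasing function of $H^\He H$. Let the columns of $O\in\CC^{M\times K}$ be orthonormal, with span containing the columns of $H$. Then $U=\Xi O$ is standard, and
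\[
\|U^\dagger\|^{-2}H^\He H\preceq(\Xi H)^\He\Xi H\preceq\|U\|^2H^\He H.
\]
We have $\E\|U\|^2\le2K^2$ and, by \eqref{eq:wishart}, $\E\|U^\dagger\|^2\le1$. By \eqref{eq:growth} and Jensen's inequality, the two ergodic utilities differ by at most $r\log(1+2K^2)$ at every $\theta$.
\end{proof}

\begin{remark}
A constant term is unavoidable, for two reasons. First, let $M=K=1$ and $H=a^\He\theta$ with $a\sim\CN(0,\Sigma)$. At high SNR, $f(\theta)$ equals $\log(\theta^\He\Sigma\theta)$ plus a constant and a vanishing error. A gap below $\log(4/\pi)$ would approximate $\max_{\theta\in\TT^S}\theta^\He\Sigma\theta$ within a factor better than $\pi/4$, which is NP-hard \cite[Thm.~1.3]{brs}.

Second, the order $\log K$ is optimal for designs that do not depend on the weights. Let $M=1$ and $S=K$, and let $h_k$ be the $k$th discrete Fourier coefficient of $\theta$, so that $\sum_k|h_k|^2\le K^2$. For any random design, some user has expected rate at most $\log(1+K)$. The optimum for that user alone is $\log(1+K^2)$.
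\end{remark}

\subsection{The Minimax Probing Cost}

\begin{theorem}\label{thm:lower}
Let all weights equal one, so that $r=\min\{M,K\}$. For every learner with budget $T$, there is a Rician channel satisfying Assumption \ref{as:main} on which
\[
f^\star-\E f(\hat\theta)\ge r\log\big(1+S/\sqrt T\big)-r\log(32r^2).
\]
\end{theorem}
\begin{proof}
The claim is trivial if $S<r$. Otherwise, choose disjoint subvectors $\theta^{(1)},\dots,\theta^{(r)}$ of length $m=\lfloor S/r\rfloor\ge S/(2r)$. Let $\kappa=T^{-1/2}$, and for $k\le r$ set
\[
h_k=(a_k^\He\theta^{(k)})e_k,\qquad a_k=\sqrt\kappa\,\mu_k+\tilde a_k,
\]
where $e_k$ is the $k$th coordinate vector. The remaining users have zero channels. The vectors $\mu_k\sim\CN(0,I_m)$ are drawn once, and the $\tilde a_k\sim\CN(0,I_m)$ are drawn afresh in each block, all independently. We bound the gap averaged over $\mu$.

For the benchmark, use equal powers and align $\theta^{(k)}$ with the phases of $\mu_k$. Since $\log|\cdot|$ is subharmonic, $f^\star\ge\sum_k\log(\kappa\|\mu_k\|_1^2/r)$. The arithmetic--geometric mean inequality and the bound $\E\log|\mu_k(1)|^2>-\log2$ give $\E f^\star\ge r\log(\kappa m^2/(2r))$.

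For the learner, fix $k$ and orthonormalize the probed subvectors within each block, in the order in which they are applied. Each new direction $o$ is determined by the past and by the learner's own randomness. It reveals $\sqrt\kappa\,o^\He\mu_k$ plus independent $\CN(0,1)$ noise. The posterior of $\mu_k$ is therefore Gaussian, with covariance $\Sigma=(I+\kappa\sum oo^\He)^{-1}$, where the sum has at most $T$ terms. Its mean $\hat\mu$ satisfies $\E\|\hat\mu\|^2=\E\tr(I-\Sigma)\le\kappa T$. In a fresh block,
\[
\E|a_k^\He\hat\theta^{(k)}|^2\le m+\kappa m(1+\kappa T)\le3m.
\]
By Jensen's inequality, $\E f(\hat\theta)\le r\log(4m)$. The average gap is thus at least $r\log(S/(16r^2\sqrt T))$. It is also nonnegative, and the claim follows.
\end{proof}

Let $\Delta(S,T)$ be the minimax gap for the sum capacity: the infimum over learners with budget $T$ of the supremum over all laws satisfying (A1) and (A4). Corollary \ref{cor:bc} and Theorem \ref{thm:lower} give, for all $S$, $T$, $M$ and $K$,
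\begin{equation}\label{eq:law}
\boxed{\;\Big|\frac{\Delta(S,T)}{\min\{M,K\}}-\log\Big(1+\frac S{\sqrt T}\Big)\Big|\le2\log\log(3S)+C\log(2K).\;}
\end{equation}
The lower bound allows the learner to know everything about the model except $\mu$. It also allows $S+1$ probes per block, which reveal the entire cascaded channel. In the worst case, these advantages are worth at most a constant multiple of the right-hand side of \eqref{eq:law} per stream.

\subsection{Linear Precoding}

Let $f_{\mathrm{lin}}$ be the objective of \eqref{eq:2sp} when the second stage maximizes the sumrate over linear precoders, as in \cite[Sec.~IV]{zosga}. For $K=1$, it coincides with $f$. In general $f\ge f_{\mathrm{lin}}$, so our design, operated with dirty-paper coding, attains at least $f^\star_{\mathrm{lin}}$ minus the gap of Corollary \ref{cor:bc}. No such guarantee is possible if the transmitter must remain linear.

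\begin{theorem}\label{thm:hard}
Fix $c>0$, and let $M=K=2$ with unit weights. Suppose that the law of $A_\omega$ is finitely supported and given explicitly, with entries bounded by a polynomial in $S$ whose degree depends on $c$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, on every such instance, $\hat\theta\in\DD^S$ with $\E f_{\mathrm{lin}}(\hat\theta)\ge f_{\mathrm{lin}}^\star-c\log S$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

\section{Conclusions}

A bounded number of effective-channel probes per block suffices to learn a static IRS configuration within a constant gap of the globally optimal ergodic capacity, whatever the fading law. The minimax loss per stream after $T$ probes is $\log(1+S/\sqrt T)$, up to the error term in \eqref{eq:law}, and cascaded channel estimation does not improve this law. With linear precoding, the corresponding approximation problem is NP-hard.

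The analysis assumes exact probes, continuous phases, and a channel that is affine in the reflection coefficients. Relaxing these assumptions, reducing the constants of ZoCL, and determining the exact $\log\log S$ term in \eqref{eq:law} remain open.

\appendices

\section{Accuracy of the Noisy Power Iteration}\label{app:noise}

We prove Lemma \ref{lem:noise}. Write $m=m_t$, $\beta=2d/\lambda$, and $\nu=qd/(\lambda^2m)\le\delta/144$. Since $L/N<\lambda\le2$, we have $1\le\beta\le N$, and so $\beta^{1/q}\le2$. Moreover, $\tr B\le\beta$ and $\tr B^{2q+1}\le2$. H\"older's inequality gives
\begin{equation}\label{eq:interp}
\tr B^{2s+1}\le2\beta^{1-s/q},\qquad 0\le s\le q.
\end{equation}

Let $w_s=(\lambda^{-1}D^{-1}G)^s\hat w_0$ and $v_s=\lambda^{1/2}D^{1/2}\hat w_s$. Then $v_0\sim\CN(0,\ell I)$ and $\|\hat w_s\|_G^2=v_s^\He Bv_s$. By Lemma \ref{lem:est} and \eqref{eq:inv}, $v_s=Bv_{s-1}+\varepsilon_s$, where $\varepsilon_s$ has conditional mean zero and conditional covariance at most $(\lambda m)^{-1}\|\hat w_{s-1}\|_G^2\,I$. Put $a_s=\E\|\hat w_s\|_G^2$ and $b_s=\E\|\hat w_s-w_s\|_G^2$. Orthogonality of martingale increments gives
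\[
a_s=\ell\tr B^{2s+1}+b_s,\qquad b_s\le\frac1{\lambda m}\sum_{j=1}^sa_{j-1}\tr B^{2(s-j)+1}.
\]
We claim that $a_s\le4\ell\beta^{1-s/q}$ for $s\le q$. This holds for $s=0$. If it holds below $s$, then \eqref{eq:interp} yields
\[
b_s\le\frac{8q\ell}{\lambda m}\beta^{2-(s-1)/q}\le32\nu\ell\beta^{1-s/q},
\]
and the claim for $s$ follows. In particular,
\[
b_q\le32\nu\ell\le\delta\ell,\qquad b_{q-1}\le64\nu\ell,\qquad a_{q-1}\le8\ell.
\]
This proves the first bound of the lemma.

Let $\omega_i$, $c_i$ and $\eta_i$ be the quantities of Lemma \ref{lem:est} in the last batch. Define $e''=(\lambda m)^{-1}D^{-1}\sum_i\eta_i$ and
\[
e'=\lambda^{-1}D^{-1}G(\hat w_{q-1}-w_{q-1})+\frac1{\lambda m}D^{-1}\sum_{i=1}^m(G_{\omega_i}-G)\hat w_{q-1}.
\]
Then $\hat w=w+e'+e''$. The second term of $e'$ is conditionally centered, and $G_\omega^2\preceq G_\omega$. Hence
\[
\E\|e'\|_D^2\le\|B\|\,b_{q-1}+\frac{a_{q-1}}{\lambda m}\le128\nu\ell+16\nu\ell\le\delta\ell.
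\]

Finally, condition on the earlier batches and on the states and observations of the last batch. Each coordinate of $e''$ is then a centered complex Gaussian, with variance at most $\sigma^2=(\lambda m)^{-2}\sum_i\|c_i\|^2$. Lemma \ref{lem:est} gives $\E\sigma^2\le8\ell/(\lambda^2m)$. Integrating the union bound yields $\E\|e''\|_\infty^2\le(1+\log N)\E\sigma^2\le2q\,\E\sigma^2$. By Markov's inequality,
\[
\Prob(\|e''\|_\infty>1/2)\le\frac{64q\ell}{\lambda^2m}\le\delta.
\]
This completes the proof. \hfill$\square$

\section{Hardness under Linear Precoding}\label{app:hard}

We prove Theorem \ref{thm:hard} by reduction from Max-Cut, which is NP-hard to approximate within any factor above $16/17$ \cite{hastad}. Take a graph on $S$ vertices whose maximum cut contains a fraction $\mathrm{OPT}\ge1/2$ of the edges, and let $b=S^{\lceil40c\rceil}$. Let $\omega=(i,j)$ be a uniformly random edge with a uniformly random orientation. Set
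\[
z=\theta_i-\theta_j-2,\qquad h_1=(b^2,0)^\top,\qquad h_2=(b^3z,b^2)^\top.
\]

Let $\theta\in\{\pm1\}^S$ encode a maximum cut. With probability $\mathrm{OPT}/2$ we have $z=0$. The channels are then orthogonal, and equal powers give a sumrate of at least $8\log b-\log4$. Otherwise $|z|\ge2$, and serving user $2$ alone gives at least $6\log b$. Thus
\begin{equation}\label{eq:yes}
f_{\mathrm{lin}}^\star\ge(6+\mathrm{OPT})\log b-\log4.
\end{equation}

Now let $\theta\in\DD^S$ be arbitrary. Every SINR pair attained by linear precoding is also attained in the dual uplink, with linear receivers and powers satisfying $\pi_1+\pi_2\le1$ \cite{vt}. Put $x_k=\pi_k\|h_k\|^2$ and $s=b^4/\|h_2\|^2$. Since MMSE receivers maximize each uplink SINR,
\[
\prod_{k=1}^2(1+\mathrm{SINR}_k)\le\frac{(1+x_1+x_2+x_1x_2s)^2}{(1+x_1)(1+x_2)}\le2(1+x_1+x_2)+2x_1x_2s^2\le38b^6+\frac{2b^{12}}{\|h_2\|^2}.
\]
The last expression is always at most $40b^8$, and it is at most $40b^6$ when $|z|\ge1$. If $|z|<1$, then $\Re\theta_i>0>\Re\theta_j$. Let $\mathrm{cut}(\theta)$ be the fraction of edges leaving the set $\{i:\Re\theta_i>0\}$. Then $\Prob(|z|<1)\le\mathrm{cut}(\theta)/2$, so
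\begin{equation}\label{eq:no}
f_{\mathrm{lin}}(\theta)\le(6+\mathrm{cut}(\theta))\log b+\log40.
\end{equation}

By \eqref{eq:yes} and \eqref{eq:no}, a gap of at most $c\log S$ implies $\E\,\mathrm{cut}(\hat\theta)\ge\mathrm{OPT}-1/40-o(1)\ge(0.95-o(1))\,\mathrm{OPT}$. Since $\mathrm{cut}(\hat\theta)\le\mathrm{OPT}$, the ratio exceeds $0.945>16/17$ with probability bounded away from zero. Repeating the algorithm gives $\mathrm{NP}\subseteq\mathrm{BPP}$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{zosga} H. Hashmi, S. Pougkakiotis, and D. Kalogerias, ``Model-free learning of two-stage beamformers for passive IRS-aided network design,'' arXiv:2304.11464, 2023.
\bibitem{tts} M.-M. Zhao, Q. Wu, M.-J. Zhao, and R. Zhang, ``Intelligent reflecting surface enhanced wireless networks: Two-timescale beamforming optimization,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, 2021.
\bibitem{izosga} S. Pougkakiotis, H. Hashmi, and D. Kalogerias, ``Data-driven learning of two-stage beamformers in passive IRS-assisted systems with inexact oracles,'' arXiv:2410.24154, 2024.
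\bibitem{kota} K. K. Kota, M. S. S. Manasa, P. D. Mankar, and H. S. Dhillon, ``Statistically optimal beamforming and ergodic capacity for RIS-aided MISO systems,'' arXiv:2307.00230, 2023.
\bibitem{ren} S. Ren, K. Shen, Y. Zhang, X. Li, X. Chen, and Z.-Q. Luo, ``Configuring intelligent reflecting surface with performance guarantees: Blind beamforming,'' \emph{IEEE Trans. Wireless Commun.}, vol.~22, 2023.
\bibitem{xu} F. Xu \emph{et al.}, ``Blind beamforming for coverage enhancement with intelligent reflecting surface,'' arXiv:2407.12648, 2024.
\bibitem{lai} W. Lai, W. Wang, F. Xu, X. Li, S. Niu, and K. Shen, ``Adaptive blind beamforming for intelligent surface,'' arXiv:2305.18998, 2023.
\bibitem{laimimo} W. Lai, J. Yao, and K. Shen, ``Blind passive beamforming for MIMO system,'' arXiv:2506.00987, 2025.
\bibitem{lattimore} T. Lattimore and B. Hao, ``Bandit phase retrieval,'' in \emph{Proc. NeurIPS}, 2021.
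\bibitem{huang} B. Huang \emph{et al.}, ``Optimal gradient-based algorithms for non-concave bandit optimization,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{blanchard} M. Blanchard, D. Ostrovskii, and A. Saha, ``Bandit PCA with minimax optimal regret,'' arXiv:2607.10936, 2026.
\bibitem{yuan} C. Yuan and P. A. Parrilo, ``Semidefinite relaxations of products of nonnegative forms on the sphere,'' arXiv:2102.13220, 2021.
\bibitem{kw} J. Kiefer and J. Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol.~12, 1960.
\bibitem{pisier} G. Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol.~49, 2012.
\bibitem{maurey} B. Maurey, ``Une nouvelle d\'emonstration d'un th\'eor\`eme de Grothendieck,'' \emph{S\'eminaire Maurey--Schwartz}, exp.~22, 1972--1973.
\bibitem{hardt} M. Hardt and E. Price, ``The noisy power method: A meta algorithm with applications,'' in \emph{Proc. NeurIPS}, 2014.
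\bibitem{alo} Z. Allen-Zhu, Y. T. Lee, and L. Orecchia, ``Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver,'' arXiv:1507.02259, 2015.
\bibitem{jlt} A. Jambulapati, J. Li, and K. Tian, ``Robust sub-Gaussian principal component analysis and width-independent Schatten packing,'' arXiv:2006.06980, 2020.
\bibitem{tulino} A. M. Tulino and S. Verd\'u, \emph{Random Matrix Theory and Wireless Communications}. Now Publishers, 2004.
\bibitem{bartan} B. Bartan and M. Pilanci, ``Distributed sketching for randomized optimization: Exact characterization, concentration, and lower bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{wss} H. Weingarten, Y. Steinberg, and S. Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
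\bibitem{vjg} S. Vishwanath, N. Jindal, and A. Goldsmith, ``Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{vt} P. Viswanath and D. N. C. Tse, ``Sum capacity of the vector Gaussian broadcast channel and uplink--downlink duality,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{brs} J. Bri\"et, O. Regev, and R. Saket, ``Tight hardness of the non-commutative Grothendieck problem,'' arXiv:1412.4413, 2014.
\bibitem{hastad} J. H{\aa}stad, ``Some optimal inapproximability results,'' \emph{J. ACM}, vol.~48, 2001.
\end{thebibliography}
\end{document}
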